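# Exact confidence sets for a multivariate normal mean: uniformly smaller volume and oracle inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $p\ge3$ and every confidence coefficient, we construct a confidence set for the mean $\theta$ of $N_p(\theta,I)$ which has exactly the nominal coverage probability and is smaller than the usual sphere for every observation $X$. For fixed $p$, its volume ratio to the sphere is at most $1-(p-2)^2/(2\|X\|^2)+O(\|X\|^{-3})$, and no confidence set of the same level has a better constant. As $p\to\infty$ at a fixed level, the $p$-th root of its expected volume is asymptotically the least among all sets of that level whose volume is symmetric in the coordinates of $X$. This holds uniformly for $\|\theta\|=o(p^{3/2})$, and that range of norms cannot be enlarged. When the coordinates of $\theta$ are drawn independently from a distribution with finite variance, the James–Stein reduction factor is replaced by a ratio of entropy powers.

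*Key words and phrases:* Exact coverage, Stein effect, compound decision problem, order statistics, entropy power.

## 1. Introduction

Suppose that $X\sim N_p(\theta,I)$ is observed, where $p\ge3$, and fix $0<\alpha<1$. The standard confidence set for $\theta$ is

$$C^0(X)=\{\theta:\|\theta-X\|\le c\},\qquad P\{\chi_p^2\le c^2\}=1-\alpha .$$

Denote its volume by $V_0$. A confidence set $C$, always assumed jointly measurable in $(\theta,x)$, has *level* $1-\alpha$ if $P_\theta\{\theta\in C(X)\}\ge1-\alpha$ for all $\theta$. We are interested in sets with the stronger properties

(I) $P_\theta\{\theta\in C(X)\}=1-\alpha$ for every $\theta$,

(II) $\operatorname{vol}C(x)<V_0$ for every $x$.

Different dimensions are compared by means of the *relative radius*

$$R(C,x)=\{\operatorname{vol}C(x)/V_0\}^{1/p}.$$

Following a suggestion of Stein (1962), Brown (1966) and Joshi (1967) established that $C^0$ is inadmissible. Hwang and Casella (1982) raised its coverage probability by an explicit recentering. Sets of reduced volume were proposed by Berger (1980), Casella and Hwang (1983), Samworth (2005) and Efron (2006), among others. Shinozaki (1989, Theorem 3.1) proved analytically that (I) and (II) can hold together. Tseng and Brown (1997) obtained (I) by inverting noncentral chi-square tests, and verified (II) by a combination of analysis and computation. Casella and Hwang (2012) review this work.

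These results leave open how small a set satisfying (I) and (II) can be. Pratt (1961) and Brown, Casella and Hwang (1995) minimize expected volume, but for a parameter value or a prior chosen in advance, and without requiring (II). The adaptive balls of Li (1989), Baraud (2004), Cai and Low (2006) and Robins and van der Vaart (2006) address the order of the radius, and are not required to satisfy (I) or (II).

We borrow a benchmark from compound decision theory (Robbins (1951), Greenshtein and Ritov (2009), Weinstein (2021)). Call $C$ *symmetric* if $\operatorname{vol}C(x)$ is unchanged by permuting the coordinates of $x$, and put

$$V(\theta)=\inf\{E_\theta\operatorname{vol}C(X): C\text{ is symmetric and has level }1-\alpha\}.\tag{1.1}$$

Every rotation equivariant set is symmetric, including those of Shinozaki and of Tseng and Brown. So are the permutation equivariant sets based on thresholding, on shrinkage to the grand mean, or on an exchangeable prior. The set in (1.1) may be chosen with knowledge of $\theta$, and it need not satisfy (I) or (II).

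We give one set $C^*$ which satisfies (I) and (II) for all $p\ge3$ and all $\alpha$, with an explicit bound on its volume. It has three further properties.

1. For fixed $\alpha$ and $p\to\infty$, $\{E_\theta\operatorname{vol}C^*(X)/V(\theta)\}^{1/p}\to1$ uniformly on $\|\theta\|\le r_p$ whenever $r_p=o(p^{3/2})$. For any other sequence $r_p$, no sets of level $1-\alpha$ achieve this. There is also an oracle inequality at each individual $x$.

2. For fixed $p$ and $\|x\|\to\infty$, the proportion of volume saved is at least $\{(p-2)^2/2+o(1)\}/\|x\|^2$, and this constant is the best possible. For Shinozaki's sets with bounded tuning function $a$, the constant is strictly smaller, and is $O(p)$ at a fixed level.

3. If the coordinates of $\theta$ are independent draws from a law $G$ with finite variance, then almost surely $\limsup_p R(C^*,X)\le\exp\{h(G)-h(G*N(0,1))\}$, where $h$ is differential entropy. This bound cannot be lowered. The relative radius of Shinozaki's sets always tends to 1.

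Section 2 gives a closed-form set which satisfies (II) and has a known surplus of coverage probability. In Section 3 the surplus is spent on a goodness-of-fit test based on the order statistics, which produces $C^*$. Section 4 evaluates the reduction in volume and compares it with that of earlier sets.

Throughout, $n=p-2$, $Z\sim N_p(0,I)$ has density $\phi_p$, and $\omega_p$ is the volume of the unit ball. The univariate standard normal density and distribution function are $\phi$ and $\Phi$. The letter $K$ stands for positive constants depending on $\alpha$ alone, not always the same.

## 2. A preliminary set, its coverage probability and volume

Put

$$u=u(\theta)=\frac{n}{n+c^2+\|\theta\|^2},\qquad \sigma=(1+u)^{n/(2p)},\qquad w(\theta,x)=\frac{x-(1+u)\theta}{\sigma},$$

and define

$$C^{\rm out}(x)=\{\theta:\|w(\theta,x)\|\le c\},\qquad C^{\rm in}(x)=\{\theta:\|w(\theta,x)\|\le c/p\}.$$

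The set $C^*$ will lie between these two. The map $\theta\mapsto(1+u)\theta$ is continuous and onto, so $C^{\rm in}(x)$ contains a neighbourhood of the Stein-type estimate $\hat\theta$ which solves $\{1+u(\hat\theta)\}\hat\theta=x$.

The idea of centering the acceptance region at $(1+u)\theta$ is due to Tseng and Brown (1997). We have replaced their noncentral chi-square quantile by the explicit radius $c\sigma$. The next two lemmas show that this radius leaves coverage to spare and still reduces the volume. All lemmas are proved in the Appendix.

**LEMMA 2.1.** *For every $\theta$,*

$$P_\theta\{\theta\in C^{\rm out}(X)\}\ge1-\alpha+\varepsilon(\theta),\qquad \varepsilon(\theta)=\alpha(1-\alpha)u(\theta)^2/12 .$$

**LEMMA 2.2.** *Every $\theta\in C^{\rm out}(x)$ satisfies $\|\theta\|\le\|x\|+c$. Moreover, $\operatorname{vol}C^{\rm in}(x)\le p^{-p}V_0$ and*

$$\frac{\operatorname{vol}C^{\rm out}(x)}{V_0}\le\left\{1+\frac{n}{n+c^2+(\|x\|+c)^2}\right\}^{-7n/16}.\tag{2.1}$$

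*For fixed $p$ and $\alpha$, as $\|x\|\to\infty$,*

$$\frac{\operatorname{vol}C^{\rm out}(x)}{V_0}\le1-\frac{n^2}{2\|x\|^2}+O(\|x\|^{-3}).\tag{2.2}$$

Tseng and Brown write the center as $\{1+1/(A+B\|\theta\|^2)\}\theta$. By Lemma 2.1, their set with $A=1+c^2/n$ and $B=1/n$ is contained in $C^{\rm out}$. Thus (2.1) also gives an entirely analytic proof of (II) for this member of their family, for all $p\ge3$ and all $\alpha$.

## 3. An exact confidence set and its oracle inequalities

Let $x^\uparrow$ be the vector of coordinates of $x$ in increasing order. Recall that $\|x^\uparrow-y^\uparrow\|$ is the least distance between $x$ and a permutation of $y$. Define

$$\mu(\theta)=E_\theta X^\uparrow,\qquad \Delta(\theta)^2=E_\theta\|X^\uparrow-\mu(\theta)\|^2 .$$

We measure the lack of fit between $\theta$ and $x$ by

$$T(\theta,x)=\max\{0,\ \|x-\theta\|-\sqrt p,\ \|x^\uparrow-\mu(\theta)\|-\Delta(\theta)\},$$

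and put

$$S(\theta,x)=\|w\|/c+\lceil T\rceil\,1\{\|w\|>c/p\}.$$

Consider $P_\theta\{\|w\|\le c,\ S\le t\}$ as a function of $t$. It is continuous, because $S=t$ confines $\|w\|$ to a countable set. Its limit as $t\to\infty$ exceeds $1-\alpha$ by Lemma 2.1. Its value at $t=1/p$ is

$$P_\theta\{\|w\|\le c/p\}\le P\{\|Z\|\le c\sigma/p\}<1-\alpha,$$

since $\sigma\le\sqrt2$. Hence there is a least $t=t(\theta)$ at which it equals $1-\alpha$, and $t(\theta)>1/p$. The function $t(\theta)$ is Borel, since $t(\theta)\le t$ exactly when the probability under consideration is at least $1-\alpha$. Our confidence set is

$$C^*(x)=\{\theta:\|w(\theta,x)\|\le c,\ S(\theta,x)\le t(\theta)\}.\tag{3.1}$$

By construction it satisfies (I), is permutation equivariant, and obeys $C^{\rm in}\subset C^*\subset C^{\rm out}$. Lemma 2.2 then gives (II).

We now compare $C^*$ with other sets. The errors are expressed through

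$$L(r)=(r+\sqrt p)^{1/3}\log\{e^2+p(r+\sqrt p)^{-2/3}\},\qquad r\ge0 .$$

This function is increasing, and $L(r+a\sqrt p)\le(1+a)^{1/3}L(r)$ for $a\ge0$. The ratio $L(r)/\sqrt p$ is bounded for $r\le p^{3/2}$, tends to zero if $r=o(p^{3/2})$, and is $O(p^{-1/3}\log p)$ if $r=O(\sqrt p)$. We also use the fact that $c=\sqrt p+O(1)$ for fixed $\alpha$.

**LEMMA 3.1.** *For every $\theta$, $\Delta(\theta)\le KL(\|\theta\|)$.*

Write $\tilde C(x)=C^*(x)\setminus C^{\rm in}(x)$, and define $c_1$ by $P\{\|Z\|\le c_1\}=(1-\alpha)/2$. Since $c_1>0$ and $c_1=\sqrt p+O(1)$, we have $\sqrt p/c_1\le1+K/\sqrt p$. Lemma 3.1 leads to the next lemma.

**LEMMA 3.2.** *There is a constant $K_0$, depending only on $\alpha$, with the following property. Let $r\ge K_0L(\|\theta\|)$ and $\Omega_\theta=\{y:\|y^\uparrow-\mu(\theta)\|\le r\}$.*

(a) *If $\theta\in\tilde C(x)$, then $x\in\Omega_\theta$ and $\|x-\theta\|\le\sqrt p+r$.*

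(b) *If $C$ has level $1-\alpha$, then $\operatorname{vol}\{y\in\Omega_\theta:\theta\in C(y)\}\ge\omega_pc_1^p$.*

Let $C$ be any symmetric set of level $1-\alpha$. We first compare volumes at a fixed $x$, by measuring a set of pairs $(\theta,y)$ in two ways. Take $r=K_0L(\|x\|+c)$ and

$$\Theta=\{\theta:\|\theta\|\le\|x\|+c,\ \|x^\uparrow-\mu(\theta)\|\le r\},\qquad \Omega=\{y:\|y^\uparrow-x^\uparrow\|\le2r\}.$$

Both sets are bounded and permutation invariant. By Lemmas 2.2 and 3.2(a), $\tilde C(x)$ lies in $\Theta$ and within distance $\sqrt p+r$ of $x$. Each $y\in\Omega$ has a permutation within distance $2r$ of $x$. The invariance of $\Theta$ therefore gives

$$\operatorname{vol}\tilde C(x)\le\operatorname{vol}\{\theta\in\Theta:\|\theta-y\|\le\sqrt p+3r\}\qquad\text{for all }y\in\Omega .$$

Integrating over $y$, we get

$$\operatorname{vol}\Omega\cdot\operatorname{vol}\tilde C(x)\le\omega_p(\sqrt p+3r)^p\operatorname{vol}\Theta .$$

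On the other hand, $\Omega_\theta\subset\Omega$ for $\theta\in\Theta$, so Lemma 3.2(b) gives

$$\int_\Omega\operatorname{vol}C(y)\,dy\ge\omega_pc_1^p\operatorname{vol}\Theta .$$

These two inequalities and the symmetry of $C$ yield

$$\operatorname{vol}C^*(x)\le p^{-p}V_0+\left(\frac{\sqrt p+3r}{c_1}\right)^p\sup_{\|y-x\|\le2r}\operatorname{vol}C(y).\tag{3.2}$$

Next we compare expected volumes at a fixed $\theta_0$. Let $m(x)$ be the average of $\phi_p(x-\theta')$ over the permutations $\theta'$ of $\theta_0$. Let $m_1(x)$ be the corresponding average of $\phi_p(x-\theta')1\{\|x-\theta'\|\le3\sqrt p\}$. By symmetry,

$$E_{\theta_0}\operatorname{vol}C(X)=\int m(x)\operatorname{vol}C(x)\,dx,$$

and likewise for $C^*$. Since $P\{\|Z\|>3\sqrt p\}\le e^{-2p}$ and $\operatorname{vol}C^*\le V_0$,

$$E_{\theta_0}\operatorname{vol}C^*(X)\le(e^{-2p}+p^{-p})V_0+\iint m_1(x)1\{\theta\in\tilde C(x)\}\,dx\,d\theta .\tag{3.3}$$

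Only $\theta$ with $\|\theta\|\le\|\theta_0\|+3\sqrt p+c$ contribute to the integral, so we now take $r=K_0L(\|\theta_0\|+3\sqrt p+c)$. Any $x,y\in\Omega_\theta$ are within distance $2r$ after a permutation of $y$. Comparing the averages term by term gives

$$m_1(x)\le e^{6r\sqrt p+2r^2}m(y).$$

Both parts of Lemma 3.2 then show, for each contributing $\theta$, that

$$\int m_1(x)1\{\theta\in\tilde C(x)\}\,dx\le\left(\frac{\sqrt p+r}{c_1}\right)^pe^{6r\sqrt p+2r^2}\int m(y)1\{\theta\in C(y)\}\,dy .$$

To absorb the first term of (3.3) we use the argument of Pratt (1961). By the Neyman–Pearson lemma, $P_{\theta_0}\{\theta\in C(X)\}\ge\Phi\{\Phi^{-1}(1-\alpha)-\|\theta-\theta_0\|\}$. Integration over $\|\theta-\theta_0\|\le c$ gives

$$E_{\theta_0}\operatorname{vol}C(X)\ge V_0\,\Phi\{\Phi^{-1}(1-\alpha)-c\}\ge V_0e^{-p/2-K\sqrt p}.$$

Consequently

$$E_{\theta_0}\operatorname{vol}C^*(X)\le\left\{K+\left(\frac{\sqrt p+r}{c_1}\right)^pe^{6r\sqrt p+2r^2}\right\}E_{\theta_0}\operatorname{vol}C(X).\tag{3.4}$$

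Here $r\le KL(\|\theta_0\|)$, which is at most $K\sqrt p$ when $\|\theta_0\|\le p^{3/2}$. Taking $p$-th roots in (3.2) and (3.4) completes the proof of our main result.

**THEOREM 3.1.** *Let $p\ge3$ and $0<\alpha<1$. The set $C^*$ defined by* (3.1) *has the following properties, where $K$ depends only on $\alpha$.*

(i) *$P_\theta\{\theta\in C^*(X)\}=1-\alpha$ for every $\theta$.*

(ii) *The bounds* (2.1) *and* (2.2) *hold for $C^*$. In particular, $\operatorname{vol}C^*(x)<V_0$ for every $x$.*

(iii) *For every symmetric set $C$ of level $1-\alpha$ and every $x$,*

$$R(C^*,x)\le\frac1p+\left\{1+\frac{KL(\|x\|)}{\sqrt p}\right\}\sup_{\|y-x\|\le KL(\|x\|)}R(C,y).$$

(iv) *For every $\theta$ with $\|\theta\|\le p^{3/2}$,*

$$1\le\left\{\frac{E_\theta\operatorname{vol}C^*(X)}{V(\theta)}\right\}^{1/p}\le1+\frac{KL(\|\theta\|)}{\sqrt p}.$$

*For fixed $\alpha$, the right side tends to 1 uniformly on $\|\theta\|\le r_p$ if $r_p=o(p^{3/2})$.*

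A neighbourhood is needed in (iii), because $C$ can be made empty at the permutations of one point without changing its coverage. For $\|x\|=O(\sqrt p)$ the neighbourhood has radius $O(p^{1/6}\log p)$, whereas the noise has length about $\sqrt p$.

Neither the constant in (2.2) nor the range $o(p^{3/2})$ can be improved. The following theorem, proved in the Appendix, assumes no symmetry of the sets concerned.

**THEOREM 3.2.** *Fix $0<\alpha<1$.*

(i) *If $p\ge3$ and $C$ has level $1-\alpha$, then*

$$\liminf_{\|x\|\to\infty}\|x\|^2\left\{1-\frac{\operatorname{vol}C(x)}{V_0}\right\}\le\frac{(p-2)^2}{2}.$$

(ii) *For every $a>0$ there is a $\delta>0$ such that, for all sufficiently large $p$, every set $C$ of level $1-\alpha$ satisfies*

$$\sup_{\|\theta\|\le ap^{3/2}}\left\{\frac{E_\theta\operatorname{vol}C(X)}{V(\theta)}\right\}^{1/p}\ge1+\delta .$$

## 4. Size of the reduction and comparisons

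We now evaluate the relative radius for fixed $\alpha$ and large $p$. Let $G$ be a distribution on the line with second moment $\tau\in(0,\infty)$, and let $F=G*N(0,1)$. Say that a sequence $x_p\in\mathbb R^p$ has *type $G$* if the empirical distribution of its coordinates converges weakly to $F$ and $\|x_p\|^2/p\to1+\tau$. If the coordinates of $\theta$ are independent draws from $G$, the observations have type $G$ almost surely. Put

$$\Lambda(G)=\exp\{h(G)-h(F)\},$$

where $h(G)=-\infty$ if $G$ has no density. The next theorem rests on the typical-set argument of information theory (Cover and Thomas (2006)). Its proof, and that of Proposition 4.1, are in the Appendix.

**THEOREM 4.1.** *Fix $\alpha$, and let $G$ have second moment $\tau\in(0,\infty)$.*

(i) *Every sequence of type $G$ satisfies $\limsup_pR(C^*,x_p)\le\Lambda(G)$.*

(ii) *For any sets $C_p$ of level $1-\alpha$, some sequence of type $G$ satisfies $\liminf_pR(C_p,x_p)\ge\Lambda(G)$.*

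(iii) *If in addition $\operatorname{vol}C_p(x)$ depends only on $\|x\|$, then* (ii) *holds with $\{\tau/(1+\tau)\}^{1/2}$ in place of $\Lambda(G)$.*

Let $\mathcal N(G)=e^{2h(G)}/(2\pi e)$ be the entropy power. The entropy power inequality states that $\mathcal N(F)\ge\mathcal N(G)+1$. Also $\mathcal N(G)\le\tau$, with equality only for $G=N(0,\tau)$. Hence

$$\Lambda(G)^2=\frac{\mathcal N(G)}{\mathcal N(F)}\le\frac{\mathcal N(G)}{1+\mathcal N(G)}\le\frac{\tau}{1+\tau}.\tag{4.1}$$

The last quantity is the limiting James–Stein factor. Thus, unless $G$ is a centered normal law, the worst-case volume of $C^*$ over sequences of type $G$ is exponentially smaller than that of every rotation equivariant set of the same level.

More can be said about Shinozaki's sets. They are obtained by moving towards the origin the endpoints of each chord of $C^0(x)$ on a ray from the origin. The displacements involve two constants $a\ge b$, which may depend on the half-length $D$ of the chord, with $0<b\le\min\{4D^2,2(p-2)\}$.

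**PROPOSITION 4.1.** *Let $C^S$ be any set covered by Theorem 3.1 of Shinozaki (1989). Then $R(C^S,x)\ge1-1/c$ for every $x$. If $a$ is a bounded function of $D$, then for fixed $p$ and $\alpha$,*

$$\operatorname{vol}C^S(x)/V_0=1-\kappa_S\|x\|^{-2}+O(\|x\|^{-3}),\qquad \kappa_S<\min\{(p-2)^2/2,\ 12c^2\}.$$

Table 1 illustrates these results. Its last column is the middle bound in (4.1), rounded up. For the normal law, both of the bounds shown equal $2^{-1/2}$ before rounding.

*Table 1. Supremum of $\limsup_pR$ over sequences of type $G$, where $G$ has mean 0 and variance 1.*

| $G$ | $\mathcal N(G)$ | Shinozaki | Any rotation equivariant set of level $1-\alpha$ | $C^*$ |
|---|---|---|---|---|
| Normal | $1$ | 1 | $\ge .707$ | $\le .708$ |
| Laplace | $e/\pi$ | 1 | $\ge .707$ | $\le .682$ |
| Uniform | $6/(\pi e)$ | 1 | $\ge .707$ | $\le .643$ |
| Centered exponential | $e/(2\pi)$ | 1 | $\ge .707$ | $\le .550$ |
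| Any law with an atom | $0$ | 1 | $\ge .707$ | $0$ |

The optimality for large $p$ concerns the $p$-th root of the volume. We do not claim that $C^*$ is smaller than each earlier set at every $x$ in a fixed dimension, or that it is convex or connected. The quantities $\mu(\theta)$, $\Delta(\theta)$ and $t(\theta)$ must be computed numerically, for instance by simulation under the value of $\theta$ being tested. Finally, as Efron (2006) stresses, small volume is not the only merit of a confidence set.

## Appendix

**PROOF OF LEMMA 2.1.** Let $F_p(\cdot;\lambda)$ and $f_p(\cdot;\lambda)$ be the noncentral chi-square distribution function and density. Their Poisson mixture representations give

$$\partial_\lambda F_p(y;\lambda)=-f_{p+2}(y;\lambda),\qquad f_{p+2}(y;\lambda)\le(y/p)f_p(y;\lambda).$$

Hence $F_p(ye^{\lambda/p};\lambda)$ is nondecreasing in $\lambda$. With $\lambda=u^2\|\theta\|^2$, it follows that

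$$P_\theta\{\|w\|\le c\}=P\{\|Z-u\theta\|\le c\sigma\}\ge P\{\|Z\|\le c\sigma e^{-\lambda/(2p)}\}.$$

Now $\lambda\le nu(1-u)$, $\log(1+u)\ge u-u^2/2$ and $n/p\ge1/3$. Therefore

$$\sigma e^{-\lambda/(2p)}\ge e^{nu^2/(4p)}\ge1+\delta,\qquad \delta=u^2/12 .$$

The density of $\|Z\|$ is log-concave. So is its survival function, which equals 1 at zero. Thus

$$P\{\|Z\|>(1+\delta)c\}\le\alpha^{1+\delta}\le\alpha\{1-\delta(1-\alpha)\}.\qquad\square$$

**PROOF OF LEMMA 2.2.** Write $\rho=\|\theta\|$. On $C^{\rm out}(x)$ we have $(1+u)\rho\le\|x\|+c\sigma$. Since $\sigma\le1+u$, this gives $\rho\le\|x\|+c$.

Put $v=(n+c^2)/(n+c^2+\rho^2)$, so that $u\le v\le1$. Let primes denote derivatives in $\rho$. Then

$$\rho u'=-2u(1-v),\qquad |u'|\le2u\{v/(n+c^2)\}^{1/2}.$$

Because $c^2/(n+c^2)\le1-u$ and $\sigma\le(1+u)^{1/2}$,

$$(1+u)c|\sigma'|=\frac{n}{2p}\,\sigma c|u'|\le\frac np\,u\sqrt v .$$

Define $d=1-u+2uv-c|\sigma'|$. Using $u\le v$, we obtain

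$$(1+u)d\ge1+u\left(v-\frac np\sqrt v\right)\ge\max\{1-\beta u,\ 1-u\sqrt v\},\qquad \beta=\frac{n^2}{4p^2}.\tag{A.1}$$

In particular, $d\ge3/8$.

For a fixed vector $w$ with $\|w\|\le c$, the map $\theta\mapsto(1+u)\theta+\sigma w$ has derivative

$$M=(1+u)I+\rho u'ee^t+\sigma'we^t,\qquad e=\theta/\rho,$$

where the last two terms vanish at $\theta=0$. We have $\xi^tM\xi\ge d\|\xi\|^2$ for all $\xi$, so this map is injective. It follows that $\theta\mapsto w(\theta,x)$ is injective on $C^{\rm out}(x)$. The derivative of the latter map is $-M/\sigma$, whose absolute determinant is

$$J=\sigma^{-p}(1+u)^{p-1}(1-u+2uv+\sigma'e^tw)\ge(1+u)^{n/2}\,(1+u)d .\tag{A.2}$$

Since $\beta\le\min\{1/4,n/32\}$ and $u\le1$,

$$-\log(1-\beta u)\le\tfrac43\beta u\le2\beta\log(1+u)\le\tfrac n{16}\log(1+u).$$

Hence $J\ge(1+u)^{7n/16}$. A change of variables gives

$$\int_{C^{\rm out}(x)}J\,d\theta\le V_0,\qquad\int_{C^{\rm in}(x)}J\,d\theta\le p^{-p}V_0 .$$

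Together with $\rho\le\|x\|+c$, these prove (2.1) and the bound for $C^{\rm in}$.

For fixed $p$ and $\alpha$, both $u\rho$ and $c\sigma$ are bounded, so $\rho=\|x\|+O(1)$ uniformly on $C^{\rm out}(x)$. By (A.1) and (A.2),

$$J\ge(1+u)^{n/2}(1-u\sqrt v)=1+\frac{n^2}{2\|x\|^2}+O(\|x\|^{-3}),$$

which proves (2.2). $\square$

**PROOF OF LEMMA 3.1.** Let $X'$ be an independent copy of $X$, so that $2\Delta^2=E\|X^\uparrow-X'^\uparrow\|^2$. For identically distributed coordinates, such quantities are studied by Bobkov and Ledoux (2019). We need a bound for unequal means.

Consider first a group of $k$ coordinates whose means lie in a unit interval, which we may take to be $[0,1]$. Put $a=(2\log k)^{1/2}$ and $l=1+2a$. Project each coordinate onto $[-a,1+a]$, obtaining vectors $Y$ and $Y'$. Within the group,

$$E\|X-Y\|^2\le kE(|Z_1|-a)_+^2\le ke^{-a^2/2}=1 .$$

Let $N(s)$ and $N'(s)$ count the coordinates of $X$ and $X'$ in the group which are at most $s$. Summing the identity $(y'-y)_+^2=2\iint_{s<t}1\{y\le s,\ t<y'\}\,ds\,dt$ over the order statistics gives

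$$E\|Y^\uparrow-Y'^\uparrow\|^2=4\iint_{-a<s<t<1+a}E\{N(s)-N'(t)\}_+\,ds\,dt .\tag{A.3}$$

Fix $s<t$, and put $z=t-s$, $P_i=\Phi(s-\theta_i)$ and $Q_i=\Phi(t-\theta_i)$. The variable $W=N(s)-N'(t)$ has mean $-\nu$, where $\nu=\sum(Q_i-P_i)>0$. Its variance is at most $2\sum Q_i(1-P_i)$.

The standard inequality $\Phi(y)\{1-\Phi(y)\}\le e^{-y^2/2}/4\le\phi(y)$ shows that the log-odds of $\Phi$ have slope at least 1. Hence

$$Q_i-P_i=Q_i(1-P_i)-P_i(1-Q_i)\ge(1-e^{-z})Q_i(1-P_i),$$

and so $\operatorname{Var}W\le2\nu(1+1/z)$. Since $W_+\le(W+\nu)^2/(4\nu)$, we get

$$EW_+\le\min\{k,\ (1+1/z)/2\}.$$

Splitting the integral at $z=1/k$ bounds (A.3) by $2l\{2+l+\log(kl)\}$. Sorting is a contraction, so within the group

$$E\|X^\uparrow-X'^\uparrow\|^2\le6+6l\{2+l+\log(kl)\}\le K\log^2(e^2+k).$$

Now group all $p$ coordinates by the integer part of $\theta_i$, and suppose that $g$ groups are nonempty. Then $\|\theta\|^2\ge\sum_{i=0}^{g-1}\lfloor i/2\rfloor^2$, so $g\le K(1+\|\theta\|)^{2/3}$. Sorting within the groups is one way of matching $X$ with $X'$, and sorting the whole vectors is the best way. By the concavity of $k\mapsto\log^2(e^2+k)$,

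$$2\Delta^2\le Kg\log^2(e^2+p/g).$$

The right side increases with $g$, and the lemma follows. $\square$

**PROOF OF LEMMA 3.2.** We use the Gaussian concentration inequality: if $f$ is 1-Lipschitz, then $P\{f(Z)>Ef(Z)+s\}\le e^{-s^2/2}$ for $s\ge0$ (Ledoux (2001)). The two nonconstant entries in the definition of $T$ are 1-Lipschitz in $x$ and have nonpositive means. Therefore $P_\theta\{T>s\}\le2e^{-s^2/2}$.

Choose $s$ so that $2e^{-s^2/2}=\varepsilon(\theta)$. By Lemma 2.1, the event $\{\|w\|\le c,\ T\le s\}$ has probability at least $1-\alpha$. On this event $S\le s+2$, so $t(\theta)\le s+2$.

Since $1/u\le K(1+\|\theta\|^2)$, we have $s+2\le KL(\|\theta\|)$. By Lemma 3.1 we can choose $K_0$ such that

$$\Delta(\theta)+s+2\le K_0L(\|\theta\|)\le r .$$

If $\theta\in\tilde C(x)$, then $T\le S\le s+2$. This proves (a).

Next, $P_\theta\{X\notin\Omega_\theta\}\le P_\theta\{T>s\}\le(1-\alpha)/2$. The set in (b) therefore has $P_\theta$-probability at least $(1-\alpha)/2$. Among all such sets, the ball of radius $c_1$ about $\theta$ has the least volume. $\square$

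**PROOF OF THEOREM 3.2(i).** We dilate a prior which nearly attains equality in Hardy's inequality. Dilated priors and their Fisher information are used in a similar way in second-order minimax point estimation; see Bickel (1981).

Suppose that the assertion fails. Then there are $\kappa>n^2/2$ and $r_0$ such that $\operatorname{vol}C(x)\le V_0(1-\kappa\|x\|^{-2})$ for $\|x\|\ge r_0$. With $\rho=\|\theta\|$, consider the probability density

$$\pi(\theta)\propto(1+\rho^2)^{-n/2}(1+\delta\rho^2)^{-2}.$$

Put $\ell=\log\pi$, $I_1=\int\|\nabla\ell\|^2\pi$ and $I_2=\int\rho^{-2}\pi$. The derivatives of $\ell$ of orders one to three are bounded, and

$$\|\nabla\ell\|^2\le\frac{n^2}{\rho^2}+\frac{(8n+16)\delta}{1+\delta\rho^2}.$$

Integrate this against the unnormalized density and let $\delta\to0$. The integral of $\rho^{-2}$ diverges, while that of the last term stays bounded. We may therefore fix $\delta$ with $I_1<2\kappa I_2$.

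Let $\pi_s(\theta)=s^{-p}\pi(\theta/s)$ and $k=(2\pi)^{-p/2}e^{-c^2/2}$, and let $s\to\infty$. Under the prior $\pi_s$, the event $\|X\|<r_0$ has probability $O(s^{-p})$. Averaging the coverage probability gives

$$1-\alpha-O(s^{-p})\le k\int_{\|x\|\ge r_0}\pi_s(x)\operatorname{vol}C(x)\,dx+\int\pi_s(x)H_s(x)\,dx,\tag{A.4}$$

where

$$H_s(x)=\int\left\{\phi_p(z)\frac{\pi_s(x+z)}{\pi_s(x)}-k\right\}_+dz .$$

The first term on the right of (A.4) is at most $kV_0\{1-\kappa I_2s^{-2}+o(s^{-2})\}$.

Since $\nabla\ell$ is bounded, the integrand of $H_s$ vanishes outside $\|z\|\le c+1$ for large $s$. On that ball, expand $\ell$ about $x/s$ and complete the square. This bounds $\phi_p(z)\pi_s(x+z)/\pi_s(x)$ above by $e^A\phi_p\{Q^{1/2}(z-z_0)\}$ for some $z_0$, where

$$Q=I-s^{-2}\nabla^2\ell,\qquad A=\frac{\|\nabla\ell\|^2}{2s^2}+O(s^{-3}),$$

uniformly in $x$. The function $A\mapsto\int(e^A\phi_p-k)_+$ has value $1-\alpha-kV_0$ and derivative $1-\alpha$ at zero. Hence, uniformly in $x$,

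$$H_s(x)\le(1-\alpha-kV_0)\left(1+\frac{\operatorname{tr}\nabla^2\ell}{2s^2}\right)+(1-\alpha)\frac{\|\nabla\ell\|^2}{2s^2}+o(s^{-2}).$$

Integration by parts gives $\int\pi\operatorname{tr}\nabla^2\ell=-I_1$. Since $p\ge3$, (A.4) reduces to

$$0\le kV_0(I_1/2-\kappa I_2)s^{-2}+o(s^{-2}),$$

which contradicts $I_1<2\kappa I_2$. $\square$

**PROOF OF THEOREM 3.2(ii).** Put $\psi(t)=E\log\cosh(t+Z_1)$ and

$$\gamma=\log\int\phi(t)e^{\psi(t)-1/2}\,dt .$$

We have $\log\cosh t<\psi(t)\le|t|+1$, the first inequality by strict convexity. As $\int\phi(t)\cosh t\,dt=e^{1/2}$, it follows that $0<\gamma<\infty$.

Let $j$ be a large integer, $M=j^{5/4}$ and $k=\lceil2p/(\gamma j)\rceil$. Let $\bar\theta=(M,2M,\dots,kM,0,\dots,0)$, and let $\Gamma$ be the set of vectors obtained by adding $\pm1$ to each of the first $k$ coordinates of $\bar\theta$. Their norms are at most $(M+1)k^{3/2}$. This is less than $ap^{3/2}$ for large $p$, provided that $j$ has been fixed large enough.

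We first bound from below the average over $\Gamma$ of the expected volume of $C$. Let $\bar m$ be the marginal density of $X$ under the uniform prior on $\Gamma$, and write $\eta=\theta-\bar\theta$. If $X=\theta+Z$, then

$$\log\frac{\bar m(X)}{\phi_p(X-\theta)}=-\frac{\|\eta\|^2}2-\eta^tZ+\sum_{i\le k}\left\{\log\cosh(\eta_i+Z_i)-\frac12\right\}.$$

This variable has mean $A(\eta)=-\|\eta\|^2/2+\sum_{i\le k}\{\psi(\eta_i)-1/2\}$ and standard deviation at most $\|\eta\|+\sqrt p$. Chebyshev's inequality and the level of $C$ give

$$\int\bar m(x)1\{\theta\in C(x)\}\,dx\ge\frac{1-\alpha}2\exp\{A(\eta)-K(\|\eta\|+\sqrt p)\}.$$

We have $\int e^{A}d\eta=(2\pi)^{p/2}e^{\gamma k}$, and $\|\eta\|^2$ has mean at most $Kp$ under the density proportional to $e^A$. Integrating over $\theta$ and applying Jensen's inequality, we find that some $\theta_0\in\Gamma$ satisfies

$$E_{\theta_0}\operatorname{vol}C(X)\ge(2\pi)^{p/2}e^{2p/j-K\sqrt p}.\tag{A.5}$$

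We next bound $V(\theta_0)$ from above. Let $\mathcal O$ be the set of distinct permutations of $\theta_0$, and let $m(x)=|\mathcal O|^{-1}\sum_{\theta'\in\mathcal O}\phi_p(x-\theta')$. Put $\lambda=(1-1/j)/(2j^2)$ and

$$q(\theta)=\alpha^{-j}|\mathcal O|^{-1}\Big\{\sum_{\theta'\in\mathcal O}e^{-j\lambda\|\theta-\theta'\|^2}\Big\}^j .$$

By subadditivity of the $j$-th root, $E_\theta\{m(X)/\phi_p(X-\theta)\}^{1/j}\le\alpha q(\theta)^{1/j}$. Markov's inequality then shows that the symmetric set $\{\theta:m(x)\le q(\theta)\phi_p(x-\theta)\}$ has level $1-\alpha$. Its expected volume at $\theta_0$ equals its expected volume under $m$, which is at most $\int q$.

Expand the $j$-th power in $q$. For vectors $\theta^{(1)},\dots,\theta^{(j)}$ with average $\tilde\theta$,

$$j\sum_{i=1}^j\|\theta-\theta^{(i)}\|^2\ge j^2\|\theta-\tilde\theta\|^2+\sum_{i=2}^j\|\theta^{(i)}-\theta^{(1)}\|^2 .$$

Integrating term by term, we obtain

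$$V(\theta_0)\le\alpha^{-j}\left(\frac{2\pi}{1-1/j}\right)^{p/2}\Big\{\sum_{\theta'\in\mathcal O}e^{-\lambda\|\theta'-\theta_0\|^2}\Big\}^{j-1}.$$

Distinct coordinate values of $\theta_0$ differ by at least $M-2$. Letting each coordinate of $\theta'$ range freely over these values bounds the last sum by

$$\Big\{1+2\sum_{i\ge1}e^{-\lambda i^2(M-2)^2}\Big\}^p .$$

As $j\to\infty$, $\lambda(M-2)^2\sim\sqrt j/2$. So for a sufficiently large fixed $j$,

$$V(\theta_0)\le\alpha^{-j}(2\pi)^{p/2}e^{p/j}.$$

Comparison with (A.5) proves the assertion with $\delta=1/(2j)$. $\square$

**PROOF OF THEOREM 4.1.** (i) By Lemma 2.2 it suffices to bound the volume of $\tilde C(x_p)$. Choose any $\theta=\theta_p\in\tilde C(x_p)$, ignoring those $p$ for which the set is empty. Then $\|\theta_p\|=O(\sqrt p)$. Lemmas 3.1 and 3.2 give

$$\|x_p-\theta_p\|^2\le p+o(p),\qquad E_{\theta_p}\|X^\uparrow-x_p^\uparrow\|=o(\sqrt p).$$

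For each real $t$, it follows that

$$\Big|\frac1p\sum_je^{itx_{pj}}-e^{-t^2/2}\frac1p\sum_je^{it\theta_{pj}}\Big|\le\frac{|t|}{\sqrt p}E_{\theta_p}\|X^\uparrow-x_p^\uparrow\|\to0 .$$

By Lévy's continuity theorem, the empirical distribution of $\theta_p$ converges weakly to $G$.

Let $q(t)=e^{\zeta(t)-|t|}$ be a probability density with $\zeta$ bounded and continuous, and put $\tilde q=q*\phi$. Both $\log q$ and $\log\tilde q$ are continuous with at most linear growth, and the empirical second moments of $x_p$ and $\theta_p$ are bounded. Therefore

$$\frac1p\log\prod_j\frac{q(\theta_{pj})\phi(x_{pj}-\theta_{pj})}{\tilde q(x_{pj})}\ge\int\log q\,dG-\frac12\log(2\pi e)-\int\log\tilde q\,dF-o(1).$$

The bound is uniform on $\tilde C(x_p)$, because the choice of $\theta_p$ was arbitrary. The product is a probability density in $\theta$. Moreover, $-\int\log\tilde q\,dF\ge h(F)$ and $V_0^{1/p}\to(2\pi e)^{1/2}$. Hence

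$$\limsup_pR(C^*,x_p)\le\exp\Big\{-\int\log q\,dG-h(F)\Big\}.$$

The Donsker–Varadhan formula states that the relative entropy of $G$ with respect to a probability measure $\nu$ is the supremum of $\int\zeta\,dG-\log\int e^\zeta d\nu$ over bounded continuous $\zeta$ (Dupuis and Ellis (1997), Lemma 1.4.3). Taking $\nu$ to be the Laplace law shows that the infimum of $-\int\log q\,dG$ over our densities $q$ is $h(G)$. This proves (i).

(ii) We may assume that $h(G)>-\infty$. Draw the coordinates of $\theta$ independently from $G$, and let $\pi(\theta\mid X)$ be the posterior density. By the law of large numbers, $\{V_0\pi(\theta\mid X)\}^{-1/p}\to\Lambda(G)$ in probability. For $0<\lambda<\lambda'<\Lambda(G)$,

$$P\{\theta\in C_p(X),\ R(C_p,X)\le\lambda\}\le P\{V_0\pi(\theta\mid X)>\lambda'^{-p}\}+(\lambda/\lambda')^p\to0 .$$

Thus $P\{R(C_p,X)>\lambda\}\ge1-\alpha-o(1)$. The empirical distribution and second moment of $X$ converge in probability to those of $F$. Letting $\lambda$ increase to $\Lambda(G)$ sufficiently slowly with $p$, we can select the required sequence.

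(iii) Apply (ii) to $N(0,\tau)$, for which $\Lambda^2=\tau/(1+\tau)$, and call the resulting sequence $y_p$. If $x_p$ has type $G$, so does $x_p\|y_p\|/\|x_p\|$. The volume of $C_p$ at this point equals its volume at $y_p$. $\square$

**PROOF OF PROPOSITION 4.1.** In Shinozaki's construction, the inner endpoint of a chord, at distance $r$ from the origin, is moved to distance $f(r)=r-br/(a+r^2)$. The outer endpoint is moved from $r$ to $g(r)$. (Only outer endpoints occur when $\|x\|<c$.) The function $g$ is determined by

$$\Phi(D+s)+\Phi(D-k)=2\Phi(D),\qquad s=f^{-1}(\lambda)-\lambda,\quad k=g^{-1}(\lambda)-\lambda .\tag{A.6}$$

Here $0\le k\le s\le\sqrt b/2\le D$, and $1-\Phi(D-k)\le2\{1-\Phi(D)\}$. The normal hazard rate is at least $(2/\pi)^{1/2}$ on $[0,\infty)$, so $k\le(\pi/2)^{1/2}\log2<1$. Thus outer endpoints move inwards by less than 1, while the movement of inner endpoints only enlarges the set. If $c>1$, then $C^S(x)$ contains the ball of radius $c-1$ about $x$. This proves the first assertion, which is trivial for $c\le1$.

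Suppose now that $a$ is bounded. Equation (A.6) gives $k=s-Ds^2+O(s^3)$. Therefore, uniformly in $D\le c$,

$$f(r)=r-b/r+O(r^{-3}),\qquad g(r)=r-b/r+Db^2/r^2+O(r^{-3}).$$

A chord at distance $z$ from $x$ has $D=(c^2-z^2)^{1/2}$, and its midpoint is at distance $y=(\|x\|^2-z^2)^{1/2}$ from the origin. Substitution gives

$$g(y+D)^p-f(y-D)^p=(y+D)^p-(y-D)^p-2pDy^{p-3}(nb-b^2/2)+O(y^{p-4}).$$

In polar coordinates, the volume of $C^S(x)$ is proportional to the integral of the left side against $z^{p-2}y^{-1}dz$ over $[0,c]$. The volume $V_0$ is obtained in the same way from $(y+D)^p-(y-D)^p=2pDy^{p-1}+O(y^{p-3})$. The stated expansion follows, with $\kappa_S$ equal to the average of $nb-b^2/2$ under the weight $Dz^{p-2}$.

Finally, $nb-b^2/2\le\min\{n^2/2,\ 4nD^2\}$, which is less than $n^2/2$ for small $D$. The weighted average of $D^2$ is $3c^2/(p+2)$. These facts give both bounds on $\kappa_S$. $\square$
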